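# Depth-Independent Conditioning of the Fisher Information Matrix of a Residual Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The curvature of a neural network's loss usually becomes less uniform as layers are added. We show that a suitable activation function can prevent this. We study normalized residual networks with $L$ blocks, input, hidden and output width $n$, branch scale proportional to $L^{-1/2}$, and independent Gaussian weights. Let $k$ be the index of the first nonzero Hermite coefficient of the Lipschitz activation. For $k\ge4$ and well-conditioned, nearly orthogonal inputs, we prove that with high probability all $2Ln^2$ eigenvalues of the suitably scaled Fisher information matrix lie between two positive constants, for depths from a constant up to $n^{k/2-1-\delta}$. For odd activations and Gaussian inputs the range extends to $n^{(k-1)/2-\delta}$, and it includes $k=3$ under a regularity condition. The exponents are optimal for even $k$ and for odd activations, respectively. For example, with Gaussian inputs and large $L\le n^{1-\delta}$, the condition number for $\tanh$ is at least of order $L^2$, and it becomes bounded when the linear part of $\tanh$ is subtracted. For isotropic inputs, $k\ge2$ and $1\ll L\ll n^{k-1}$, explicit layerwise learning rates make the spectral distribution converge to a point mass.

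## 1 Introduction

Gradient descent is efficient when the loss is about equally curved in every direction. For squared loss the basic curvature matrix is the Fisher information, which coincides with the Gauss–Newton matrix and, at an exact fit, with the Hessian. Its condition number controls the local rate of convergence. It is therefore natural to ask whether a deep network can be designed so that this number does not grow with its size.

Pennington and Worah [1] took a first step. They computed the limiting Fisher spectrum of a random network with one hidden layer and as many outputs as inputs, and then optimized the activation to concentrate that spectrum. Depth makes the problem much harder. Different layers can produce nearly the same change in the output, and each layer acts on data that depend nonlinearly on all earlier weights. Moreover, a limiting density does not control the extreme eigenvalues.

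Later work on deep networks has mostly documented poor conditioning, or has treated a different matrix. Karakida, Akaho and Amari [2] found highly uneven Fisher spectra in wide networks with few outputs. Residual networks can have a well-conditioned input–output Jacobian [3], but that matrix does not measure sensitivity to the weights. Hayase and Karakida [4] analyzed the Fisher of a single input, which has rank at most $n$. Zhao, Singh and Lucchi [5] bounded the ratio of extreme nonzero Gauss–Newton eigenvalues for deep linear networks, with or without skip connections, and for two-layer leaky ReLU networks. Lower bounds for the neural tangent kernel, such as [6], concern overparameterized problems, in which the empirical Fisher is singular.

An older line of work suggests a remedy. Schraudolph [7] and Raiko, Valpola and LeCun [8] proposed removing the mean and the average slope of each nonlinearity, leaving linear dependence to shortcut connections. Vatanen et al. [9] argued that this moves the Fisher toward a multiple of the identity. Their argument treats different units as uncorrelated, and they tested its conclusion numerically. Entrywise estimates in this spirit appear in [10], but small entries do not imply a small operator norm.

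We prove that this design principle works for random residual networks, and we determine its limits. Removing the mean and slope collapses the bulk of the spectrum, after a layerwise rescaling. The extreme eigenvalues require further Hermite coefficients to vanish, and the number that vanish determines the attainable depth. To our knowledge, this is the first bound on the condition number of the full Fisher of a deep nonlinear network that is independent of both width and depth.

The main technical step is to transport each weight perturbation back to the input. The resulting Gram matrix can be revealed one neuron at a time and controlled by matrix martingale inequalities.

## 2 Preliminaries

### 2.1 Notation and problem statement

Fix $\beta>0$ and a Lipschitz function $f\not\equiv0$. The network maps $h_0=x\in\mathbb R^n$ to $h_L$ by

$$h_l=h_{l-1}+\epsilon V_l f(W_l\hat h_{l-1}),\qquad \epsilon=\beta/\sqrt L. \tag{1}$$

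The matrices $V_l,W_l\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries. There are no biases. The hat denotes RMS normalization, regularized near zero: $\hat h=h/\nu(|h|/\sqrt n)$, where $\nu$ is a fixed smooth function with $\nu(r)\ge\max(r,1/4)$ and $\nu(r)=r$ for $r\ge1/2$. We do not assume that $\beta$ is small.

Let $x'$ be an independent copy of $x$. The inputs are *admissible* if $x\neq0$ almost surely and, with constants independent of $n$,

$$b^{-1}I\preceq\mathbb E xx^T\preceq bI,\qquad \big\||x|^2-n\big\|_{L^p}+\|x\cdot x'\|_{L^p}\le b_p\sqrt n\quad\text{for all }p<\infty. \tag{2}$$

Standard Gaussian inputs and uniform inputs on $\{\pm1\}^n$ are examples.

Let $\theta$ collect all $2Ln^2$ weights, and let $J=\partial h_L/\partial\theta$, which exists almost surely. We study

$$F=\epsilon^{-2}\,\mathbb E_x[J^TJ],\qquad \kappa(F)=\lambda_{\max}(F)/\lambda_{\min}(F).$$

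Only the input is averaged, so $F$ is a random matrix. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Hilbert–Schmidt norm.

### 2.2 Hermite rank

Expand $f=\sum_j f_jH_j$ in Hermite polynomials orthonormal for $Z\sim\mathcal N(0,1)$. The *rank* of $f$ is $k=\min\{j:f_j\ne0\}$. As in [1], set

$$\eta=\mathbb E f(Z)^2,\qquad \eta'=\mathbb E f'(Z)^2,\qquad \zeta=f_1^2.$$

For standard Gaussians $Z_1,Z_2$ with correlation $t$ and square-integrable $\psi,g$,

$$\mathbb E\,\psi(Z_1)g(Z_2)=\sum_j\psi_jg_jt^j. \tag{3}$$

A high rank thus weakens the correlation between a neuron's responses to nearly orthogonal inputs.

### 2.3 Block structure of the Fisher

Put $\phi_l=f(W_l\hat h_{l-1})$, $D_l=\operatorname{diag}f'(W_l\hat h_{l-1})$ and $N_l=\partial\hat h_{l-1}/\partial h_{l-1}$. Define

$$X_l=V_lD_lW_lN_l,\qquad R_l=I+\epsilon X_l,\qquad G_l=R_l\cdots R_1=\partial h_l/\partial x.$$

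Number the $Ln$ neurons in order of depth. Neuron $i$ in layer $l$ owns a row $w_i$ of $W_l$ and a column $v_i$ of $V_l$. Its preactivation is $z_i=w_i\cdot\hat h_{l-1}$. For functions $g_1,g_2$, define the $n\times2n$ matrix $\Psi_i[g_1,g_2]$ by

$$\Psi_i[g_1,g_2](y,u)=g_1(z_i)\,y+g_2(z_i)(u\cdot\hat h_{l-1})\,v_i,$$

and abbreviate $\Psi_i=\Psi_i[f,f']$. When $G_l$ is invertible, the chain rule gives

$$\epsilon^{-1}\,\partial h_L/\partial(v_i,w_i)=G_L\,G_l^{-1}\Psi_i. \tag{4}$$

The factor $G_L$ is common to all neurons and will be shown to be well conditioned. The remaining factor involves no layer beyond $l$.

### 2.4 An illustrative example: the linear case

Take $f(z)=z$ and omit the normalization. The network is then a linear map, so $F$ has rank at most $n^2$. All layers can push the output in the same direction, and a change of basis in the middle layers can be undone later.

Both effects persist approximately whenever $\zeta>0$. We will see that each costs a factor $L$ in the condition number when $L\le n$. Broken linear symmetries are also used to explain small Hessian eigenvalues in [11].

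## 3 The spectrum of $F$

### 3.1 Main result

Call $f$ *regular* if $f'$ is Lipschitz and the only polynomials $\pi_1,\pi_2$ for which $\pi_1f+\pi_2f'$ is a polynomial are $\pi_1=\pi_2=0$.

**Theorem 1.** *Let $f$ be Lipschitz of rank $k$, and fix $\beta,\delta>0$. Assume one of the following.*

*(A) The inputs are admissible, $k\ge4$, and $L\le n^{k/2-1-\delta}$.*

*(B) The inputs are standard Gaussian, $f$ is odd, $k\ge3$, and $L\le n^{(k-1)/2-\delta}$. If $k=3$, then $f$ is also regular.*

*There are constants $c,C,L_0>0$, independent of $n$ and $L$, such that for $L\ge L_0$, with probability $1-O(1/n)$,*

$$cI\preceq F\preceq CI.$$

**Remark 1.** The conclusion covers every eigenvalue, without damping or preconditioning. The input–output Jacobian is well conditioned at the same time (Lemma 2).

The proofs of the theorems are in the Supplementary Material.

### 3.2 Features of the spectrum

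The restrictions on rank and depth reflect real obstructions.

**Theorem 2.** *Let the inputs be admissible, let $f$ be Lipschitz of rank $k\ge0$, and let $L\le n^a$ for a fixed $a$. For each $\tau>0$ there is $c>0$ such that, for large $n$, each of the following holds with probability at least $1-\tau$:*

*(a) $\kappa(F)\ge cL\,n^{1-\lceil k/2\rceil}$;*

*(b) if $\zeta>0$, then $\kappa(F)\ge cL\min(L,n)$.*

Depth-independent conditioning is therefore impossible for $k\le2$. In case (A) with even $k$, and throughout case (B), the critical depth exponent is exactly $\lceil k/2\rceil-1$. Part (b) applies to every nonconstant monotone Lipschitz activation, and to GELU.

Two activations covered by Theorem 1 are

$$f_{\rm T}(z)=\tanh z-z\,\mathbb E\operatorname{sech}^2Z,\qquad f_{\rm M}(z)=|z|-\sqrt e\,(|z|-1)_+-\sqrt e\,\mathbb P(|Z|>1).$$

The first is the transformed nonlinearity of [8], with its coefficient fixed by the Gaussian law. It has rank 3 because $\mathbb E[(Z^2-1)\operatorname{sech}^2Z]<0$. It is regular because $\tanh$ is not algebraic. The second is even and centered, and the identity $f_{\rm M}''=2\delta_0-\sqrt e(\delta_1+\delta_{-1})$ shows that it has rank 4.

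*Table 1: Conditioning for Gaussian inputs.*

| Activation | Rank | Order of lower bound on $\kappa$ | $\kappa$ bounded for |
|---|---|---|---|
| $\tanh$, centered ReLU | 1 | $L\min(L,n)$ | no growing depth |
| $\lvert z\rvert-\sqrt{2/\pi}$ | 2 | $L$ | no growing depth |
| $f_{\rm T}$ | 3 | $L/n$ | $L_0\le L\le n^{1-\delta}$ |
| $f_{\rm M}$ | 4 | $L/n$ | $L_0\le L\le n^{1-\delta}$ |

## 4 Consequences for optimization

### 4.1 A measure of conditioning

The criterion in [1] is the ratio $m_2/m_1^2\ge1$ of spectral moments. The minimum reported there, for one hidden layer and a common learning rate, is $21/19$. In a deep residual network with layerwise rates, the ideal value 1 is reached in the limit. Set

$$q_l=1+\epsilon^2\eta l,\qquad \vartheta_l=1+\epsilon^2\eta'/q_{l-1},\qquad \alpha_l=\prod_{m=l+1}^L\vartheta_m^{-1}\in[e^{-\beta^2\eta'},1].$$

Let $\Lambda$ be the diagonal matrix of learning rates equal to $\alpha_l/\eta$ on $V_l$ and $\alpha_l/\eta'$ on $W_l$.

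**Theorem 3.** *Let the inputs be admissible with $\mathbb Exx^T=I$, and let $f$ be Lipschitz of rank $k\ge2$. If $n,L\to\infty$ with $L=o(n^{k-1})$, then*

$$\frac1{2Ln^2}\,\mathbb E\big\|\Lambda^{1/2}F\Lambda^{1/2}-I\big\|_F^2\longrightarrow0.$$

The rescaled spectral distribution thus converges in probability to $\delta_1$. This is a precise form, for model (1), of the claim in [8, 9]. By Theorem 2, outliers can survive even when the bulk collapses.

### 4.2 Efficiency of gradient descent

**Corollary 1.** *Assume the hypotheses of Theorem 1, with $L\ge L_0$. Let $\hat F$ be the version of $F$ averaged over $M$ independent inputs, where $C'Ln\log n\le M\le n^a$, $a$ is fixed and $C'$ is a large constant. With probability $1-O(1/n)$, $cI\preceq\hat F\preceq CI$ for suitable constants.*

*Suppose also that $f$ is $C^2$ outside a finite set, and that the random network supplies the labels. Then gradient descent on half the mean squared error, with step $1/(C\epsilon^2)$, contracts the distance to the teacher's weights by a factor $1-c/(2C)$ per step in some neighborhood of those weights.*

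*Proof.* On the set $\Omega_L$ of Section S1, equation (4) gives $\epsilon^{-2}\|J\|^2\le CLn$. With overwhelming probability this set contains all the samples, and its complement contributes negligibly to $F$. The matrix Chernoff inequality [12, Theorem 1.1] then shows that the bounds of Theorem 1 hold for $\hat F$ up to constant factors, except with probability $4Ln^2e^{-cM/(Ln)}$. Almost surely the loss is $C^2$ near the teacher, where its Hessian is $\epsilon^2\hat F$. The contraction follows by continuity. ∎

The sample size is optimal up to the logarithm, since $\hat F$ is singular for $M<2Ln$.

## 5 Conclusions

In the residual networks studied here, the loss of conditioning with depth is governed by the low Hermite components of the activation. Removing enough of them gives a bounded condition number at any prescribed polynomial depth.

The results concern random weights and well-conditioned data. They do not address generalization or global convergence, and the neighborhood in Corollary 1 is not quantified. For odd rank outside case (B), our upper and lower depth exponents differ by $1/2$ when $k\ge5$, and we prove no upper bound on $\kappa$ when $k=3$.

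---

# Supplementary Material

## S1 Forward estimates

Throughout, $L$ is at most a fixed power of $n$. Constants may depend on the fixed parameters and on the order of a moment, but not on $n$ or $L$.

A quantity is *negligible* if it is $O(n^{-\omega})$ for every $\omega$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability, and *with high probability* (w.h.p.) if its complement has probability $O(1/n)$. We write $Y\prec y$ if $|Y|\le n^\tau y$ w.o.p. for every $\tau>0$. Such statements are uniform over layers and neurons, so they hold for all of them simultaneously. In particular, w.o.p. $\|V_l\|,\|W_l\|\le3$ and $|v_i|,|w_i|\in[1/2,2]$.

A prime on a network variable means evaluation at $x'$. Set

$$r_l=|h_l|/\sqrt n,\qquad \bar h_l=\hat h_l/\sqrt n,\qquad t_l=\bar h_l\cdot\bar h_l'.$$

Let $\mathbb E_l$ denote conditional expectation given the inputs and the first $l$ layers. For a random matrix, vector or scalar, put $\|Y\|_p=(\mathbb E\operatorname{tr}(Y^TY)^{p/2})^{1/p}$. For $p\ge2$, martingale differences satisfy [13, 14]

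$$\Big\|\sum_l\xi_l\Big\|_p^2\le(p-1)\sum_l\|\xi_l\|_p^2. \tag{S1}$$

**Lemma 1.** *Let $Y_l=Y_{l-1}+\xi_l+b_l$, where the $\xi_l$ are martingale differences and*

$$\|\xi_l\|_p\le CL^{-1/2}(\|Y_{l-1}\|_p+s),\qquad \|b_l\|_p\le CL^{-1}(\|Y_{l-1}\|_p+s).$$

*Then $\max_{l\le L}\|Y_l\|_p\le C'(\|Y_0\|_p+s)$.*

*Proof.* By (S1) and Cauchy–Schwarz, $\|Y_l\|_p^2\le C(\|Y_0\|_p^2+s^2+L^{-1}\sum_{m<l}\|Y_m\|_p^2)$. Apply Gronwall's inequality. ∎

**Lemma 2.** *With respect to both inputs and weights:*

*(a) $\|r_l^2-q_l\|_p\le Cn^{-1/2}$. If $k\ge1$, also $\|t_l\|_p\le Cn^{-1/2}$.*

*(b) $\|G_l\|_p$ and $\epsilon^{-1}\|J\|_p$ are polynomially bounded in $n$.*

*(c) If $L$ exceeds a constant, then w.o.p. $\|G_l^{\pm1}\|\le C$. Moreover, for fixed $\gamma\in(0,1)$, w.o.p. $\|G_l-G_m\|\le C\sqrt\gamma$ whenever $|l-m|\le\gamma L$, with $C$ independent of $\gamma$.*

*Proof.* (a) By (S1), $\|h_l\|_p\le C\sqrt n$. Expand (1), using that $V_l$ is Gaussian and that the neurons of layer $l$ are conditionally independent. This gives

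$$h_l\cdot h_l'=h_{l-1}\cdot h_{l-1}'+\epsilon^2\mathbb E_{l-1}[\phi_l\cdot\phi_l']+\xi_l,\qquad \|\xi_l\|_p\le C\epsilon\sqrt n,$$

with martingale differences $\xi_l$. The formula also holds for $x'=x$. In that case the drift lies in $[0,C\epsilon^2n]$, so w.o.p. all $r_l\ge1/2$. On that event the drift equals $\epsilon^2n\eta$, which proves the first bound.

For independent inputs and $k\ge1$, equation (3) bounds the drift by $4\eta\epsilon^2|h_{l-1}\cdot h'_{l-1}|$ outside an event of negligible probability. Apply Lemma 1 with $s=\sqrt n$.

(b) We have $\mathbb E_{l-1}X_l=0$ and $\|X_l\|\le C\|V_l\|\|W_l\|$. Apply Lemma 1 to $G_l$ and to $\partial h_l/\partial\theta$. In the latter, the new columns at each layer have polynomially bounded moments.

(c) Replace $X_l$ by $X_l\mathbf 1\{\|V_l\|,\|W_l\|\le3\}$, which w.o.p. changes nothing. Take $L$ large enough that $\epsilon\|X_l\|\le1/2$.

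For unit vectors $u,y$ determined by the past, $u^TX_ly$ is symmetric under $V_l\mapsto-V_l$. Given $W_l$, its absolute value is dominated by that of a centered Gaussian of variance at most $C/n$. Comparing hyperbolic cosines gives

$$\mathbb E_{l-1}e^{\lambda u^TX_ly}\le e^{C\lambda^2/n}. \tag{S2}$$

Also, $\log|R_lu|\le\epsilon u^TX_lu+C\epsilon^2$ and $\log|R_l^{-T}u|\le-\epsilon u^TX_lu+C\epsilon^2$. Take $\lambda=\pm\epsilon n$ and iterate to obtain

$$\mathbb E|G_lu|^n+\mathbb E|G_l^{-T}u|^n\le e^{Cn}.$$

Markov's inequality on a $1/2$-net of at most $5^n$ unit vectors proves the first claim.

For the second, write $u^T(G_l-G_m)y=\epsilon\sum_{j=m+1}^l u^TX_jG_{j-1}y$ and insert the predictable indicators of $\|G_{j-1}\|\le C$. By (S2), the sum is subgaussian with variance proxy $C\gamma/n$. Take a union bound over two $1/4$-nets. ∎

Let $\Omega_l$ be the set of inputs for which $1/2\le r_m\le C$ and $\|G_m^{\pm1}\|\le C$ for all $m\le l$. It depends only on the first $l$ layers. In the setting of Theorem 1, Lemma 2 and the inequalities of Jensen and Markov give

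$$\mathbb P_x(\Omega_L^c)\prec n^{-\omega}\quad\text{for all }\omega,\qquad \mathbb E_{x,x'}|t_l|^j\prec n^{-j/2}\quad\text{for each fixed }j. \tag{S3}$$

By Cauchy–Schwarz, such exceptional sets contribute negligibly to any integral whose integrand has polynomially bounded moments.

## S2 One neuron

In Sections S2–S4 we assume the hypotheses of Theorem 1. Let $i$ be a neuron in layer $l$, and let $\mathbb E^{(i)}$ integrate over $(v_i,w_i)$ only.

We use Gaussian hypercontractivity [15]: a Hilbert-space-valued polynomial of degree $j$ in Gaussian variables has $L^p$ norm at most $(p-1)^{j/2}$ times its $L^2$ norm. For related uses with random features, see [16].

**Lemma 3.** *Fix $\psi$ with $\mathbb E\psi(Z)^2<\infty$. Let $H(x)$ be matrix-valued, independent of $w_i$ and affine in $v_i$, with $\mathbb E^{(i)}\mathbb E_x\|H\|_F^2\prec n^C$. Set $Y=\mathbb E_x[\mathbf 1_{\Omega_{l-1}}\psi(z_i)H]$. Then, for every $\omega$,*

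$$\|Y\|_F^2\prec\mathbb E^{(i)}\|Y\|_F^2+n^{-\omega}.$$

*Proof.* For $x\in\Omega_{l-1}$, the variable $z_i$ is standard Gaussian under $\mathbb E^{(i)}$. Hence (3) gives

$$\mathbb E^{(i)}\|Y\|_F^2=\sum_j\psi_j^2\,\mathbb E_{v_i}\mathbb E_{x,x'}\big[\mathbf 1_{x,x'\in\Omega_{l-1}}\,t_{l-1}^j\langle H(x),H(x')\rangle\big]. \tag{S4}$$

Split $\psi$ at degree $j_0$. By Cauchy–Schwarz and (S3), the high-degree part of $Y$ has second moment $\prec n^{C-j_0/2}$. For large $j_0$, Markov's inequality bounds this part by any prescribed negative power of $n$, with any prescribed polynomial failure probability. The low-degree part is a polynomial of degree at most $j_0+1$, with second moment at most that of $Y$. Apply hypercontractivity with large $p$ to it. ∎

If $\psi$ has rank at least $K$, then (S3), (S4) and the lemma give

$$\big\|\mathbb E_x[\mathbf 1_{\Omega_{l-1}}\psi(z_i)\hat h_{l-1}^{\otimes m}]\big\|_F^2\prec n^{(m-K)/2},\qquad m=0,1,2. \tag{S5}$$

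We regard a matrix-valued function $A(x)$ as the operator $y\mapsto A(\cdot)y$ into $L^2$ of the input law. Thus $A^*B=\mathbb E_x[A^TB]$. Define

$$S_i=\mathbf 1_{\Omega_{l-1}}G_{l-1}^{-1}\Psi_i,\qquad T_i=\mathbf 1_{\Omega_l}G_l^{-1}\Psi_i,\qquad \varphi_i=\mathbf 1_{\Omega_{l-1}}f(z_i).$$

**Lemma 4.** *Let $A_i=B\Psi_i[g_1,g_2]$, where $g_1,g_2$ are square-integrable with ranks at least $K$ and $K-1$. Suppose the $n\times n$ matrix $B(x)$ depends only on layers before $l$, vanishes off $\Omega_{l-1}$, and has norm at most $C$. Then*

$$\|\mathbb E^{(i)}A_iA_i^*\|\prec n^{-K/2},\qquad \|\mathbb E^{(i)}A_iA_i^*\|_F\prec n^{(1-K)/2}.$$

*Both norms of $\mathbb E^{(i)}\varphi_i\varphi_i^*$ are $\prec n^{-k/2}$. In case (B), the operator norms for $S_i$ and $\varphi_i$ are $\prec n^{-(k+1)/2}$.*

*Proof.* Since $\mathbb Ev_iv_i^T=I/n$, the operator has kernel $\varkappa(t_{l-1})B(x)B(x')^T$, where

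$$\varkappa(t)=\sum_j(g_1)_j^2t^j+t\sum_j(g_2)_j^2t^j,\qquad |\varkappa(t)|\le C|t|^K.$$

By (S3), the scalar kernel has Hilbert–Schmidt norm $\prec n^{-K/2}$. Tensoring with $I_n$ preserves the operator norm and multiplies the Hilbert–Schmidt norm by $\sqrt n$. For $\varphi_i$ there is no tensoring.

In case (B) it suffices to treat the kernel $t_{l-1}^k$, because the remainder is $O(|t_{l-1}|^{k+1})$. The operator norm of the kernel $t_{l-1}^j$ is

$$\mu_j=\sup_{\|A\|_F=1}\mathbb E_x\langle A,\bar h_{l-1}^{\otimes j}\rangle^2,$$

where $A$ ranges over symmetric tensors. Both $k$ and the map $x\mapsto\bar h_{l-1}$ are odd, so $\langle A,\bar h_{l-1}^{\otimes k}\rangle$ is centered. Its gradient is $kn^{-1/2}(N_lG_{l-1})^TA[\bar h_{l-1}^{\otimes(k-1)}]$. The Gaussian Poincaré inequality therefore gives $\mu_k\prec n^{-1}\mu_{k-1}+n^{-\omega}\prec n^{-(k+1)/2}$. ∎

## S3 Many neurons

Reveal the neurons in order, and write $[A_i]$ for horizontal concatenation. An adapted family $(A_i)$ is *diffuse* if w.o.p.

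$$\sum_i\|\mathbb E^{(i)}A_iA_i^*\|\le n^{-\delta/2}.$$

By Lemma 4 and the depth restrictions, $(S_i)$ and $(\varphi_i)$ are diffuse.

Below, $(Q_i)$ denotes a family of operators into the same $L^2$ space as $A_i$, with a common domain $\mathbb R^d$, $d\le2Ln^2$. Each $Q_i$ must be determined by the neurons before $i$.

**Lemma 5.** *Let $(A_i)$ be diffuse and fix $\rho>0$. Suppose that w.h.p.*

$$\|Q_i^*A_i\|\le\rho(1+\|Q_i\|)\quad\text{for all }i. \tag{S6}$$

*Then w.h.p. $\|[Q_i^*A_i]\|\le C_1\rho(1+\max_i\|Q_i\|)$, where $C_1$ does not depend on $\rho$. In particular, if w.h.p. $\max_i\|A_i\|\le C$, then w.h.p. $\|[A_i]\|\le C'$.*

*Proof.* Tropp's Chernoff inequality [17] states that adapted positive semidefinite $d\times d$ matrices with $\|Y_i\|\le R$ satisfy, for $s\ge\mu>0$,

$$\mathbb P\Big(\big\|\textstyle\sum_iY_i\big\|\ge s,\ \big\|\sum_i\mathbb E[Y_i\mid\text{past}]\big\|\le\mu\Big)\le d\,(e\mu/s)^{s/R}.$$

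Take $Y_i=Q_i^*A_iA_i^*Q_i/(1+\|Q_i\|)^2$, replaced by zero if its norm exceeds $\rho^2$. Use $R=\rho^2$, $\mu=n^{-\delta/2}$ and $s=C_1^2\rho^2$. The bound is $O(dn^{-\delta C_1^2/2})$, which is $O(1/n)$ for large $C_1$.

For the last claim, let $Q_i$ be $A=[A_j]$ with the blocks $j\ge i$ set to zero. Then $[Q_i^*A_i]$ is the strictly upper block-triangular part of $A^*A$. Hence $\|A\|^2\le C^2+2C_1C(1+\|A\|)$. ∎

Call a diffuse family *detached* if (S6) holds w.h.p. for every family $(Q_i)$ and every fixed $\rho>0$.

**Lemma 6.** *The following families are detached: $(\varphi_i)$; $(S_i)$ when $k\ge4$; and, when $k=3$, any family as in Lemma 4 with $K=10$.*

*Proof.* By scaling, assume $\|Q_i\|\le1$. Then

$$\mathbb E^{(i)}\|Q_i^*A_i\|_F^2=\operatorname{tr}\big(Q_iQ_i^*\,\mathbb E^{(i)}A_iA_i^*\big)\le\sqrt d\,\|\mathbb E^{(i)}A_iA_i^*\|_F.$$

In the three cases this is $\prec\sqrt{Ln^{2-k}}$, $\sqrt{Ln^{3-k}}$ and $\sqrt{Ln^{-7}}$. Each is at most $n^{-\delta/2}$. For the second, use $k/2-1\le k-3$ in case (A), and $(k-1)/2\le k-3$ for $k\ge5$ in case (B). Lemma 3, applied separately to the $y$ and $u$ columns, now gives (S6). The third family is diffuse because $Ln\cdot n^{-5}\le n^{-3}$. ∎

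## S4 Proof of Theorem 1

Statements in this section hold w.h.p. Lemma 5 is invoked only a bounded number of times.

**Step 1: hidden covariances.** Define $\Phi(u,y)=u\cdot x+\sum_iy_i\varphi_i$ on $\mathbb R^{n+Ln}$. By (S5) for $f^2-\eta$, we have $\|\varphi_i\|^2=\eta+o(1)$. Apply Lemmas 5 and 6, with $Q_i$ equal to $\Phi$ with the columns $\varphi_j$, $j\ge i$, set to zero. This gives

$$\|\Phi^*\Phi-\operatorname{diag}(\mathbb Exx^T,\eta I)\|\le2C_1\rho(1+\|\Phi\|)+o(1).$$

Taking $\rho$ small yields $cI\preceq\Phi^*\Phi\preceq CI$.

On $\Omega_l$ we have $u\cdot h_l=\Phi(u,y)$, where $y_i=\epsilon u\cdot v_i$ in the first $l$ layers and $y_i=0$ afterwards. Here $|y|^2\le9\beta^2|u|^2$. Since $1/2\le r_l\le C$ on $\Omega_l$, we obtain for all $l$

$$cI\preceq\Sigma_l:=\mathbb E_x[\mathbf 1_{\Omega_l}\hat h_l\hat h_l^T]\preceq CI. \tag{S7}$$

It follows that $\|S_i\|\le C$. By Lemma 5, $S=[S_i]$ has bounded norm.

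**Step 2: diagonal blocks.** We first show that the six functions $z^jf$ and $z^jf'$, $0\le j\le2$, are linearly independent. Suppose $\pi_1f+\pi_2f'=0$ almost everywhere, with both degrees at most two. If $\pi_2=0$, then $\pi_1=0$. Otherwise, on each component of $\{\pi_2\ne0\}$, the function $f$ is a constant multiple of $\exp(-\int\pi_1/\pi_2)$ and does not change sign. There are at most three components, so some polynomial $\pi$ of degree at most two has $\pi f\ge0$ and $\pi f\not\equiv0$. This contradicts $k\ge3$.

A bounded function can therefore have any prescribed Gaussian inner products with these six functions. Choose bounded $g_1,g_2$ such that

$$g_1f-1,\qquad g_1f',\qquad g_2f,\qquad g_2f'-1$$

are all orthogonal to polynomials of degree at most two. If $k=3$, regularity lets us add $1,z,\dots,z^9$ to the independent list. In that case we also require $g_1,g_2$ to have rank at least 10.

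Put $\tilde S_i=\mathbf 1_{\Omega_{l-1}}G_{l-1}^T\Psi_i[g_1,g_2]$. By (S7), $\|\tilde S_i\|\le C$. The factors $G_{l-1}$ cancel in $\tilde S_i^*S_i$, and (S5) gives, in operator norm,

$$\tilde S_i^*S_i=\operatorname{diag}(I,|v_i|^2\Sigma_{l-1})+o(1).$$

Thus $\tilde S_i^*S_i$, and consequently $S_i$, has smallest singular value bounded below.

Define $U_i=S_i$ if $k\ge4$ and $U_i=\tilde S_i$ if $k=3$. In both cases $(U_i)$ is detached, $U=[U_i]$ has bounded norm, and

$$\sigma_{\min}(U_i^*S_i)\ge c_0>0.$$

**Step 3: a short stretch of layers.** Fix $\gamma\in(0,1)$. Constants in this step do not depend on $\gamma$. Let $\mathcal I$ consist of the neurons in at most $\gamma L$ consecutive layers, beginning with layer $m+1$. We claim that

$$\sigma_{\min}(U_{\mathcal I}^*T_{\mathcal I})\ge c_0-C\sqrt\gamma. \tag{S8}$$

First consider $U_{\mathcal I}^*S_{\mathcal I}$. Since $(U_i)$ is detached, Lemma 5 with $\rho=\sqrt\gamma$ bounds its strictly lower block-triangular part by $C\sqrt\gamma$. If $k\ge4$, the matrix is symmetric, so the upper part obeys the same bound.

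For $k=3$ we freeze the hidden state. For $i\in\mathcal I$ in layer $l$, define $\bar S_i$ as $S_i$ with $(\Omega_{l-1},G_{l-1},\hat h_{l-1})$ replaced by $(\Omega_m,G_m,\hat h_m)$.

The hidden states are odd in $x$. We may therefore apply the Gaussian inequality $\|g\|_{L^4}\le C\|\nabla g\|_{L^4}$, valid for centered $g$, to $u\cdot h_m$ and $u\cdot(h_{l-1}-h_m)$. Lemma 2 bounds their gradients, and it gives $|r_{l-1}-r_m|\le C\gamma$ off a negligible set. Uniformly over unit vectors $u$, it follows that

$$\|u\cdot\hat h_m\|_{L^4(x)}\le C,\qquad \|u\cdot(\hat h_{l-1}-\hat h_m)\|_{L^4(x)}\le C\sqrt\gamma.$$

These bounds apply in particular to $u=w_i/|w_i|$. Also $\|G_{l-1}^{-1}-G_m^{-1}\|\le C\sqrt\gamma$ off a negligible set. Since $f$ and $f'$ are Lipschitz, Hölder's inequality gives

$$\|S_i-\bar S_i\|\le C\sqrt\gamma.$$

For $j<i$ in $\mathcal I$, the operator $\bar S_i$ does not depend on neuron $j$, and $\|\bar S_i\|_F^2\prec n^2$. Lemmas 3 and 4, applied to neuron $j$, give $\|\bar S_i^*U_j\|_F^2\prec n^{-3}$. The sum over the at most $n^2$ such $j$ is $o(1)$.

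Hence (S6) holds for $A_i=S_i$ with $\rho=C\sqrt\gamma$, where $Q_i$ consists of the $U_j$ with $j<i$ in $\mathcal I$, and $Q_i=0$ for $i\notin\mathcal I$. Lemma 5 bounds the upper triangular part by $C\sqrt\gamma$ in this case too.

It remains to replace $S$ by $T$. For every neuron in layer $l$,

$$T_i=\mathbf 1_{\Omega_l}G_{l-1}^{-1}R_l^{-1}G_{l-1}S_i.$$

The multiplier is common to the whole layer and equals $I+O(\epsilon)$ on $\Omega_l$. Each layer's block of $T-S$ thus has norm at most $C\epsilon$. By Cauchy–Schwarz,

$$\|T_{\mathcal I}-S_{\mathcal I}\|\le C\epsilon\sqrt{\gamma L}\le C'\sqrt\gamma.$$

This proves (S8). The same estimate over all layers gives $\|T\|\le C$.

**Step 4: all layers.** Choose $\gamma$ so that the right side of (S8) is at least $c_0/2$. For $L\ge1/\gamma$, partition the layers into at most $\lceil2/\gamma\rceil$ stretches as in Step 3, and partition $U^*T$ accordingly.

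Its block upper triangular part has bounded norm, a bounded number of blocks, and uniformly invertible diagonal blocks. By back substitution, its inverse has norm at most a constant $C_2$.

A block below the diagonal is $U_{\mathcal I}^*T_{\mathcal I'}$ with $\mathcal I'$ before $\mathcal I$. The operator $T_{\mathcal I'}$ is determined before any neuron of $\mathcal I$ is revealed. Since $(U_i)$ is detached, Lemma 5 with sufficiently small $\rho$ makes the total norm of these blocks at most $1/(2C_2)$. Therefore $\sigma_{\min}(U^*T)\ge1/(2C_2)$, and $\sigma_{\min}(T)\ge c$.

Finally, by (4), (S3) and Lemma 2(b), uniformly over unit vectors $\dot\theta$,

$$\dot\theta^TF\dot\theta=\|\mathbf 1_{\Omega_L}G_LT\dot\theta\|^2+o(1),\qquad \|\mathbf 1_{\Omega_L^c}T\dot\theta\|=o(1).$$

Since $\|G_L^{\pm1}\|\le C$ on $\Omega_L$, the theorem follows. ∎

## S5 Proof of Theorem 2

**(a)** Let $u$ be uniform on the unit sphere. Put $\chi(u)=u$ if $k$ is odd, and let $\chi$ be a fixed unit vector if $k$ is even. Define

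$$y(w)=\mathbb E_u[H_k(\sqrt n\,w\cdot u)\chi(u)],\qquad \mu=\mathbb E u_1^{2\lceil k/2\rceil}\asymp n^{-\lceil k/2\rceil},\qquad \Xi=Ln\mu.$$

By (3), whenever $|\bar h|=1$,

$$\mathbb E_w[f(w\cdot\hat h)y(w)]=f_k\mu\chi(\bar h),\qquad \mathbb E|y(w)|^2=\mu.$$

Hypercontractivity gives $\mathbb E|y(w)|^4\le C\mu^2$. Since $\kappa\ge1$, we may assume that $\Xi$ exceeds a large constant depending on $\tau$.

Take the direction $\dot v_i=y(w_i)$, $\dot w_i=0$, so that $\mathbb E|\dot\theta|^2=\Xi$. The variation $e_l=\epsilon^{-1}\dot h_l$ obeys

$$e_l=R_le_{l-1}+\sum_{i\text{ in layer }l}f(z_i)y(w_i).$$

Outside an event of negligible probability, the sum has conditional mean $nf_k\mu\chi(\bar h_{l-1})$. Its conditional variance is at most $Cn\mu$. Lemma 1 gives $\|e_l\|_2\le C\Xi$.

Pair the recursion with $\chi_0=\chi(x/|x|)$. The martingale difference $\epsilon\chi_0^TX_le_{l-1}$ has $L^2$ norm at most $C\epsilon\Xi/\sqrt n$. Also $\chi_0\cdot\chi(\bar h_l)\ge c$ w.o.p. This is trivial for even $k$, and for odd $k$ it follows from the bound $\|\chi_0\cdot(h_l-x)\|_p\le C$ given by (S1). Summing over layers,

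$$|e_L|\ge c\Xi-\mathcal E,\qquad \|\mathcal E\|_2\le C(\sqrt\Xi+\Xi/\sqrt n).$$

By Markov's inequality, with probability at least $1-\tau/2$,

$$\lambda_{\max}(F)\ge\mathbb E_x|e_L|^2/|\dot\theta|^2\ge c_\tau\Xi.$$

A diagonal entry of $F$ belonging to $V_L$ has bounded expectation. Hence $\lambda_{\min}(F)\le C_\tau$ with probability at least $1-\tau/2$, which proves (a).

**(b)** Here $k\le1$, so $\Xi\ge L$. We may again assume that $L$ is large. It suffices to show that $\lambda_{\min}\le C_\tau(1/L+1/n)$ with probability at least $1-\tau/2$.

Fix a skew-symmetric $\Gamma$ with $\|\Gamma\|\le1$ and $\|\Gamma\|_F^2\ge n-1$. Set $s_l=\min(l,L-l)/L$ and

$$\dot W_l=-s_{l-1}W_l\Gamma,\qquad \dot V_l=s_l\Gamma V_l+\frac{(s_l-s_{l-1})\sqrt{q_{l-1}}}{\epsilon f_1}\Gamma W_l^T.$$

The $\dot W_l$ alone give $|\dot\theta|^2\ge cLn$ w.o.p. Normalization commutes with rotations, so $N_l\Gamma h_{l-1}=\Gamma\hat h_{l-1}$. Substitution shows that $e_l=\dot h_l-s_l\Gamma h_l$ satisfies

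$$e_l=R_le_{l-1}+(s_l-s_{l-1})\Gamma\big(\sqrt{q_{l-1}}\,f_1^{-1}W_l^T\phi_l-h_{l-1}\big),\qquad e_0=0.$$

When $r_{l-1}\ge1/2$, Gaussian integration by parts gives $\mathbb E_{l-1}W_l^T\phi_l=f_1\hat h_{l-1}$. By Lemma 2(a), the forcing term has conditional mean $O(1/L)$ and centered part $O(\sqrt n/L)$ in $L^2$. Lemma 1 gives $\mathbb E|e_L|^2\le C(1+n/L)$.

Since $e_L=\dot h_L$, we have $\mathbb E\,\dot\theta^TF\dot\theta\le C(L+n)$. Markov's inequality finishes the proof. ∎

## S6 Proof of Theorem 3

Let $\tilde F=\Lambda^{1/2}F\Lambda^{1/2}$ and $\Theta_l(x,x')=\epsilon^{-2}(\partial_\theta h_l)\Lambda(\partial_\theta h_l')^T$. Then

$$\operatorname{tr}\tilde F=\mathbb E_x\operatorname{tr}\Theta_L(x,x),\qquad \operatorname{tr}\tilde F^2=\mathbb E_{x,x'}\|\Theta_L\|_F^2.$$

It suffices to show that both have expectation $2Ln^2(1+o(1))$. The chain rule gives

$$\Theta_l=R_l\Theta_{l-1}R_l'^T+\Delta_l,\qquad \Delta_l=\alpha_l\Big(\frac{\phi_l\cdot\phi_l'}\eta I+\frac{nt_{l-1}}{\eta'}V_lD_lD_l'V_l^T\Big).$$

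Events on which some $r_l$ or $r_l'$ is below $1/2$ contribute negligibly and are omitted. All errors are uniform in $l$. We drop layer indices within a single step.

**A priori bounds.** For independent inputs, (3) and Lemma 2 give $\|\Delta\|_p\le Cn^{1/2+1/p}$ and $\mathbb E_{l-1}\Delta=O(n|t|^k)I$. Apply Lemma 1 with $p=4$ and $s=\sqrt L\,n^{3/4}+Ln^{5/4-k/2}$. Since $L\le n^{k-1}$, this gives $\|\Theta_l\|_4\le C\sqrt L\,n^{3/4}$. Thus

$$\mathbb E\|\Theta_l\|^2\le CLn^{3/2},\qquad (\mathbb E\|\Theta_l\|_F^4)^{1/2}\le CLn^2. \tag{S9}$$

For $x'=x$, the same lemma gives $\|\Theta_l\|_4\le CLn^{5/4}$.

**The new term.** Square the recursion for $h_l\cdot h_l'$. Terms odd in $V$ have mean zero. Using $k\ge2$ and $\epsilon\to0$, we find

$$\mathbb E(h_l\cdot h_l')^2=\mathbb E(h_{l-1}\cdot h_{l-1}')^2+\epsilon^2n(2\eta q_{l-1}+o(1)).$$

Isotropy gives the initial value $n$. Hence $\mathbb E(h_l\cdot h_l')^2=n(q_l^2+o(1))$ and $\mathbb Et_l^2=(1+o(1))/n$.

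Independence of the neurons, and (3) applied to $f$, $f'$, $f^2$ and $f'^2$, give

$$\mathbb E(\phi\cdot\phi')^2=n\eta^2(1+o(1)),\qquad \mathbb E_{l-1}\|VDD'V^T\|_F^2=n\big(\eta'^2+O(|t|+1/n)\big).$$

Each of $\phi\cdot\phi'$, $nt$ and $\operatorname{tr}(VDD'V^T)$ is $O(\sqrt n)$ in every $L^p$. The mixed term in $\|\Delta\|_F^2$ therefore has mean $O(n^{3/2})$, and

$$\mathbb E\|\Delta_l\|_F^2=2\alpha_l^2n^2+o(n^2).$$

**The cross term.** Parity in $V$ gives

$$\mathbb E_{l-1}[R^T\Delta R']=\mathbb E_{l-1}\Delta+\epsilon^2\mathbb E_{l-1}[X^T\Delta X'].$$

Its $\|\cdot\|_2$ norm is $O(n^{(3-k)/2}+n/L)$. By (S9),

$$\mathbb E\langle R\Theta R'^T,\Delta\rangle=O\big(n^2(\sqrt{Ln^{1-k}}+L^{-1/2})\big)=o(n^2).$$

**The propagated term.** Again by parity,

$$\mathbb E_{l-1}\|R\Theta R'^T\|_F^2=(1+O(\epsilon^4))\|\Theta\|_F^2+\epsilon^2\mathbb E_{l-1}\big[\|X\Theta+\Theta X'^T\|_F^2+2\langle\Theta,X\Theta X'^T\rangle\big].$$

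Resample $W$ on $\operatorname{span}(h,h')$ to obtain a Gaussian matrix $\tilde W$ independent of $D,D'$. Replace $X,X'$ by $\tilde X=r^{-1}VD\tilde W$ and $\tilde X'=r'^{-1}VD'\tilde W$. The differences have rank at most two, so the expectation of the bracket changes by $O(\|\Theta\|^2)$. Now

$$\mathbb E_{l-1}\tilde X^T\tilde X=\eta'r^{-2}I,\qquad \mathbb E_{l-1}\tilde X_{ab}\tilde X'_{cd}=O(|t|/n)\,\delta_{ac}\delta_{bd},$$

where the second identity uses $\zeta=0$. The expected bracket is consequently

$$\eta'(r^{-2}+r'^{-2})\|\Theta\|_F^2+O(|t|\|\Theta\|_F^2+\|\Theta\|^2).$$

**Conclusion.** Combining the three terms with (S9) and Lemma 2(a) gives

$$\mathbb E\|\Theta_l\|_F^2=\vartheta_l^2\,\mathbb E\|\Theta_{l-1}\|_F^2+2\alpha_l^2n^2+o(n^2).$$

For $x'=x$, the same resampling gives $\mathbb E_{l-1}\operatorname{tr}(R\Theta R^T)=(1+\epsilon^2\eta'r^{-2})\operatorname{tr}\Theta+O(\epsilon^2\|\Theta\|)$. Also $\mathbb E_{l-1}\operatorname{tr}\Delta_l=2\alpha_ln^2$. Therefore

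$$\mathbb E\operatorname{tr}\Theta_l(x,x)=\vartheta_l\,\mathbb E\operatorname{tr}\Theta_{l-1}(x,x)+2\alpha_ln^2+o(n^2).$$

Since $\alpha_l\prod_{m>l}\vartheta_m=1$, both recursions sum to $2Ln^2(1+o(1))$. ∎
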